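# Maximizing monotone nonsubmodular functions with monotone contention resolution: one factor of γ is enough

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider maximizing a monotone function with generic submodularity ratio at least $\gamma$ over an independence system that has a solvable relaxation and a monotone $(b,c)$-balanced contention resolution scheme. Solving the relaxation and then rounding gives a guarantee of order $\gamma^2$. We give a randomized algorithm whose expected ratio is at least $(1-\epsilon)\gamma c(1-e^{-b})$, which is essentially $\gamma$ times the guarantee for submodular functions. It makes $O(\frac{rn\log n}{c\gamma^2\epsilon^3})$ value queries, where $n$ is the number of elements and $r$ bounds the size of a feasible set. If the scheme is a mixture of deterministic monotone schemes, the same algorithm achieves $(1-\epsilon)\rho$, where $\rho=\rho(b,c,\gamma)$ is the root of an explicit equation. For every $c<1$, we prove that $\rho$ is the optimal worst-case ratio for this class of constraints: on an explicit constraint, beating it by a constant takes $\exp(\Omega(n^{1/4}))$ queries. In particular, the classical ratio $c(1-e^{-b})$ for monotone submodular functions is optimal in the worst case.

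**Keywords** Nonsubmodular function · Contention resolution scheme · Approximation algorithm · Query complexity

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a ground set. For a set function $f:2^N\to\mathbb R_+$, write $S+e=S\cup\{e\}$ and $f_S(e)=f(S+e)-f(S)$. Every objective in this paper is *normalized*, meaning $f(\emptyset)=0$, and *monotone*, meaning $f_S(e)\ge0$. It is accessed through a value oracle. The *generic submodularity ratio* of $f$ is at least $\gamma\in(0,1]$ if

$$f_S(e)\ge\gamma f_T(e)\qquad\text{for all }S\subseteq T\subseteq N,\ e\in N\setminus T.$$

The case $\gamma=1$ is submodularity.

A central question about such functions is how much of submodular maximization survives when $\gamma<1$. The answer is known for a cardinality constraint and for a matroid, through algorithms tailored to those constraints. For submodular functions there is also a general method, which treats many constraints and their intersections at once. This paper studies what can be achieved at that level of generality.

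### 1.1 Cardinality and matroid constraints

For monotone submodular functions, the greedy algorithm achieves $1-1/e$ under a cardinality constraint (Nemhauser et al. 1978). Calinescu et al. (2011) obtained the same ratio for a matroid by running the continuous greedy algorithm and rounding without loss. Badanidiyuru and Vondrák (2014) accelerated both algorithms with decreasing thresholds.

### 1.2 Constraints with contention resolution schemes

Chekuri et al. (2014) introduced contention resolution schemes (CR schemes). Given a fractional point scaled by $b$, one samples the elements independently. A $(b,c)$-balanced scheme then prunes the sample to a feasible set, keeping each sampled element with probability at least $c$.

If the scheme is monotone, continuous greedy followed by the scheme gives a $c(1-e^{-b})$-approximation for monotone submodular functions. Monotone schemes exist for matroids, knapsacks and sparse packing systems (Bansal et al. 2012; Chekuri et al. 2014), and for matchings (Bruggmann and Zenklusen 2022). They can also be combined when constraints are intersected.

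We study the following problem:

$$\textbf{Problem (1)}:\quad\max\{f(S):S\in\mathcal I\}.$$

Here $f$ is monotone with generic submodularity ratio at least $\gamma$. The independence system $(N,\mathcal I)$ has a solvable relaxation and a $(b,c)$-balanced CR scheme. We are given $b,c,\gamma\in(0,1]$ and an upper bound $r$ on the size of a feasible set.

### 1.3 Submodularity ratio

Das and Kempe (2011) introduced a submodularity ratio that compares the gain of a set with the sum of the gains of its elements. The elementwise condition used here is stronger. It appears in Lehmann et al. (2006), Kuhnle et al. (2018) and Gong et al. (2021). Under a cardinality constraint the greedy algorithm achieves $1-e^{-\gamma}$. Harshaw et al. (2019) proved that this is optimal in the value oracle model, even under the elementwise condition.

Gong et al. (2019) combined continuous greedy with a CR scheme for matroids, and Liu and Hu (2022) gave a variant with $O(rn\epsilon^{-4}\log^2\frac n\epsilon)$ queries. Both analyses lose a factor of order $\gamma$ in the fractional phase and another in the rounding. For a general monotone scheme, the argument of Gong et al. gives $\gamma c(1-e^{-\gamma b})=\Theta(\gamma^2bc)$.

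The second loss can be avoided when the constraint has an exchange structure. Lu et al. (2022) and Fu et al. (2026) obtained $1-e^{-\gamma}-\epsilon$ for one matroid, and Gong et al. (2021) analyzed greedy algorithms for several matroids and for a knapsack. These methods do not apply to a constraint described only by a relaxation and a CR scheme.

**Table 1** Previous results ($\epsilon$ omitted)

| Objective | Constraint | Ratio | Source |
|---|---|---|---|
| Submodular | Monotone CR scheme | $c(1-e^{-b})$ | Chekuri et al. (2014) |
| Ratio $\gamma$ | Matroid, by a CR scheme | $\gamma(1-\frac1e)(1-e^{-\gamma})$ | Gong et al. (2019) |
| Ratio $\gamma$ | Matroid, by a CR scheme | $\gamma^2(1-\frac1e)^2$ | Liu and Hu (2022) |
| Ratio $\gamma$ | Matroid, by exchanges | $1-e^{-\gamma}$ | Lu et al. (2022) |

**Table 2** Results of this paper ($\epsilon$ omitted)

| CR scheme | Achieved ratio | Worst-case upper bound ($c<1$) |
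|---|---|---|
| Monotone | $\rho_0\ge\gamma c(1-e^{-b})$ | $\rho$ |
| Strongly monotone | $\rho$ | $\rho$ |

### 1.4 Our result

We call a scheme *strongly monotone* if it is a mixture of deterministic monotone schemes. Put $\kappa=1-c+c\gamma$ and

$$\rho_0=c\gamma\,\frac{1-e^{-\kappa b}}{\kappa}.$$

Let $\rho=\rho(b,c,\gamma)$ be the root in $(0,c\gamma/\kappa)$ of

$$(1-\rho)^{1/\gamma}\left(1-\frac{(1-c)\rho}{c\gamma(1-\rho)}\right)=e^{-b}.\tag{1}$$

On this interval the left side decreases strictly from $1$ to $0$. The root is therefore unique and continuous in the parameters. We show in Section 2 that

$$\gamma c(1-e^{-b})\le\rho_0\le\rho\le c(1-e^{-\gamma b}).\tag{2}$$

**Theorem 1** *For every $\epsilon\in(0,1)$, there is a randomized algorithm for Problem (1) that makes $O(\frac{rn\log n}{c\gamma^2\epsilon^3})$ value queries and has expected approximation ratio at least*

*(a) $(1-\epsilon)\rho_0$ if the CR scheme is monotone;*

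*(b) $(1-\epsilon)\rho$ if the CR scheme is strongly monotone.*

*Its numbers of calls to the scheme, linear optimizations and real arithmetic operations are polynomial in $n$ and $1/(c\gamma\epsilon)$.*

**Theorem 2** *Fix $b,\gamma\in(0,1]$, $c\in(0,1)$ and $\epsilon>0$. For infinitely many $n$, there is an explicit independence system on $n$ elements, with a solvable relaxation and a polynomial-time strongly monotone $(b,c)$-balanced CR scheme, for which the following holds. A randomized algorithm with expected ratio at least $\rho+\epsilon$ for all monotone functions of generic submodularity ratio at least $\gamma$ must make $\exp(\Omega(n^{1/4}))$ value queries. This holds even if the algorithm knows the system and has unlimited computation.*

The two theorems determine the optimal worst-case ratio for strongly monotone schemes. For ordinary monotone schemes they determine it within a factor $e/(e-1)$, by (2). We do not close this remaining gap when $\gamma<1$.

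When $\gamma=1$, all four terms in (2) coincide. Theorem 2 then shows that the product of the two losses in the framework of Chekuri et al. is unavoidable. We are not aware of an earlier proof of this. The cause is not an integrality gap, because an algorithm as in Theorem 2 can maximize every linear function over $\mathcal I$ exactly.

For a matroid and fixed $\gamma$, Theorem 1 improves the ratio of Liu and Hu (2022) by a factor of at least $1/\gamma$ with fewer queries. The exchange algorithms above still give a better ratio for that particular constraint. The following is an application beyond their scope.

**Corollary 1** *Let $\mathcal I$ be the intersection of $p$ loopless matroids and a packing system $W\mathbf 1_S\le\mathbf 1$. Suppose that $W$ has entries in $[0,1]$ and at most $k$ nonzero entries per column, where $p+k\ge1$. For monotone $f$ with generic submodularity ratio at least $\gamma$, an expected ratio of $\frac{(1-\epsilon)\gamma}{4p+8k+2}$ is achievable in time polynomial in the input size and $1/(\gamma\epsilon)$.*

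Our algorithm does not maximize the multilinear extension. It repeatedly rounds its current fractional solution, measures what each element would contribute to the rounded set, and revises all steps of the continuous greedy trajectory.

Several ingredients come from earlier work. Dughmi et al. (2011) optimized over the output of a rounding procedure, in a setting where the resulting objective is concave. Assigning an online learner to each greedy step is due to Streeter and Golovin (2008) and, for continuous greedy, to Golovin et al. (2014). Our use of a correlation inequality follows Bansal et al. (2012) and Chekuri et al. (2014). The lower bound combines a version of the matroids of Balcan and Harvey (2018) with a symmetry argument in the style of Vondrák (2013).

## 2 Preliminary

An *independence system* is a family $\mathcal I\subseteq2^N$ closed under taking subsets. We assume that $n\ge2$, $r\le n$, and every singleton is feasible. For $\mathbf x\in[0,1]^N$, let $R(\mathbf x)$ contain each element $e$ independently with probability $x_e$.

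**Definition 1** (Relaxation) A *solvable relaxation* of $\mathcal I$ is a down-closed polytope $P\subseteq[0,1]^N$ that contains $\mathbf 1_S$ for all $S\in\mathcal I$, and over which linear functions can be maximized efficiently.

**Definition 2** (CR scheme, Chekuri et al. 2014) A $(b,c)$-balanced CR scheme assigns to every $\mathbf x\in bP$ a random map $\pi_{\mathbf x}:2^N\to\mathcal I$ with $\pi_{\mathbf x}(S)\subseteq S$. When the map is drawn independently of $R(\mathbf x)$, it satisfies

$$\Pr[e\in\pi_{\mathbf x}(R(\mathbf x))\mid e\in R(\mathbf x)]\ge c\qquad\text{whenever }x_e>0.$$

One often also requires the output to lie in the support of $\mathbf x$. This makes no difference below.

**Definition 3** (Monotone schemes) A scheme is *monotone* if $\Pr[e\in\pi_{\mathbf x}(S)]\ge\Pr[e\in\pi_{\mathbf x}(T)]$ for $e\in S\subseteq T$. It is *strongly monotone* if every realization satisfies $\pi_{\mathbf x}(T)\cap S\subseteq\pi_{\mathbf x}(S)$ for $S\subseteq T$.

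Strong monotonicity implies monotonicity, and the two agree for deterministic schemes. It is preserved by mixing schemes and by intersecting their outputs. For example, it holds for the matroid greedy rule in any random order that is independent of the sample.

For the analysis only, we use the smallest marginal gain over subsets:

$$m_S(e)=\min_{S'\subseteq S}f_{S'}(e).$$

Note that $m_S(e)=0$ if $e\in S$.

**Lemma 1** *The value $m_S(e)$ is nonnegative and nonincreasing in $S$. If $S\subseteq T$, then $\gamma f_T(e)\le m_S(e)$.*

*Proof* The first statement is immediate. The second is trivial if $e\in T$. Otherwise, apply the definition of $\gamma$ to each pair $S'\subseteq T$ with $S'\subseteq S$. □

**Lemma 2** (Harris 1960) *If $X$ and $Y$ are nonincreasing functions of finitely many independent Bernoulli variables, then $E[XY]\ge E[X]E[Y]$.*

**Lemma 3** (Jaggi 2013) *Let $\Psi$ be convex with a $\Lambda$-Lipschitz gradient on a polytope $Q\subseteq[0,1]^N$, and let $\nu>0$. With $O(1+\Lambda n/\nu)$ gradient evaluations and linear optimizations, the Frank–Wolfe algorithm finds $\mathbf y\in Q$ such that $\langle\nabla\Psi(\mathbf y),\mathbf y-\mathbf v\rangle\le\nu$ for all $\mathbf v\in Q$.*

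The next two lemmas explain equation (1). Put $\theta=(1-c)/c$. By (1), there is $\tau_0\in[0,b)$ with

$$e^{-\gamma(b-\tau_0)}=1-\rho,\qquad(1-e^{-\tau_0})(1-\rho)=\frac{\theta\rho}{\gamma}.\tag{3}$$

**Lemma 4** *Let $u:[0,b]\to\mathbb R_+$ be continuous and piecewise $C^1$ with $u(0)=0$, and let $V\ge0$. Consider the inequality*

$$\big(\gamma u(\tau)+u'(\tau)\big)+\theta\big(u(\sigma)+u'(\sigma)\big)\ge\gamma V,\tag{4}$$

*where $\sigma$ and $\tau$ avoid the finitely many breakpoints.*

*(a) If (4) holds whenever $\sigma=\tau$, then $u(b)\ge\rho_0V$.*

*(b) If (4) holds whenever $\sigma\le\tau$, then $u(b)\ge\rho V$.*

*Proof* For (a), multiply (4) by $c$ to get $u'+\kappa u\ge c\gamma V$, and integrate.

If $c=1$, then $\rho=\rho_0$ and (b) follows. Otherwise $0<\tau_0<b$. Let $a_1$ be the infimum of $u+u'$ on $(0,\tau_0)$, and let $a_2$ be the infimum of $\gamma u+u'$ on $(\tau_0,b)$. By (4), $a_2+\theta a_1\ge\gamma V$. Integrating over the two intervals in turn and using (3), we get

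$$u(b)\ge a_1(1-e^{-\tau_0})e^{-\gamma(b-\tau_0)}+\frac{a_2}{\gamma}\big(1-e^{-\gamma(b-\tau_0)}\big)=\frac\rho\gamma(\theta a_1+a_2)\ge\rho V.\qquad\square$$

**Lemma 5** *There are $A,B>0$ with $\gamma A\le B\le A$ and $cB+(1-c)A=1$ such that the solution of*

$$\zeta(0)=0,\qquad\zeta'=\max\{A-\zeta,\ B-\gamma\zeta\}$$

*is increasing and concave on $[0,b]$ and satisfies $\zeta(b)=\rho/(c\gamma)<B/\gamma$.*

*Proof* Define $A$ and $B$ by $B=A(\gamma+(1-\gamma)e^{-\tau_0})$ and $cB+(1-c)A=1$. Then $\gamma A\le B\le A$ and $A-B=(1-\gamma)A(1-e^{-\tau_0})$.

It follows that $\zeta(\tau)=A(1-e^{-\tau})$ on $[0,\tau_0]$, and that $\zeta'=B-\gamma\zeta$ afterwards. Since $\zeta(\tau_0)<A\le B/\gamma$, the solution stays below $B/\gamma$. Its derivative is therefore positive and decreasing. The computation in Lemma 4 now holds with equality and gives $\zeta(b)=\frac\rho\gamma(\theta A+B)=\rho/(c\gamma)$. □

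We can now verify (2). The first inequality holds because $\kappa\le1$. The functions $c\gamma\zeta(\tau)$ and $c(1-e^{-\gamma\tau})$ both satisfy (4) with $V=1$ for all $\sigma,\tau$. Applying Lemma 4(a) to the first and Lemma 4(b) to the second gives the other two inequalities.

## 3 The algorithm

### 3.1 Notation

Let $O$ be an optimal solution. Set

$$\eta=\frac\epsilon4,\quad L=\Big\lceil\frac1\eta\Big\rceil,\quad\delta=\frac bL,\quad K=\Big\lceil\frac{r\ln n+2}{c\gamma^2\eta^2}\Big\rceil,\quad M=\frac1\gamma\max_{e\in N}f(\{e\}).$$

Every marginal gain is at most $M$, and $M\le f(O)/\gamma$. We may assume $M>0$, since otherwise $f\equiv0$.

Let $P'=(1-\eta)P+\frac\eta n\mathbf 1$. Since $\frac1n\mathbf 1\in P$, we have $\frac1n\mathbf 1\in P'\subseteq P$. For positive vectors, write

$$D(\mathbf v\|\mathbf y)=\sum_{e}\Big(v_e\ln\frac{v_e}{y_e}-v_e+y_e\Big)\ge0.$$

The algorithm maintains directions $\mathbf y_1,\dots,\mathbf y_L\in P'$, one for each step of continuous greedy. In each round it samples a set $R_j$ from every direction. We write

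$$R_{\le j}=R_1\cup\dots\cup R_j,\qquad R=R_{\le L},\qquad R_{j,e}=R_{\le j-1}\cup\big(R_j\cap\{1,\dots,e-1\}\big).$$

Thus $R_{j,e}$ is the part of the sample that precedes the pair $(j,e)$ in lexicographic order. For the map $\pi$ drawn from the scheme, define

$$g_{j,e}=\mathbf 1[e\in\pi(R+e)]\cdot f_{\pi(R+e)\cap R_{j,e}}(e)\in[0,M].\tag{5}$$

This is the gain that $e$ would bring to the rounded set if it were sampled in step $j$.

**Algorithm 1** Continuous Greedy with Rounding Feedback

*Input:* $f$, $P$, the CR scheme, and $b,c,\gamma,r,\epsilon$. *Output:* a set in $\mathcal I$.

1. Set $\mathbf y_j\leftarrow\frac1n\mathbf 1$ for $j=1,\dots,L$.
2. Repeat for $K$ rounds:
   1. Set $x_e\leftarrow1-\prod_{j}(1-\delta y_{j,e})$ for all $e\in N$.
   2. Independently draw $R_j\sim R(\delta\mathbf y_j)$ for all $j$, and one map $\pi\sim\pi_{\mathbf x}$.
   3. Record $T=\pi(R)$.
   4. Compute the vectors $\mathbf g_1,\dots,\mathbf g_L$ by (5).
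   5. For every $j$, replace $\mathbf y_j$ by the output of Algorithm 2 on $(\mathbf y_j,\mathbf g_j)$.
3. Return the recorded set of largest value.

**Algorithm 2** Update Procedure

*Input:* $\mathbf y\in P'$ and $\mathbf g\in[0,M]^N$. *Output:* $\mathbf y^+\in P'$.

1. Set $\tilde y_e\leftarrow y_e\exp(\eta g_e/M)$ for all $e$.
2. Return the point $\mathbf y^+$ given by Lemma 3 for $\Psi=D(\cdot\|\tilde{\mathbf y})$, $Q=P'$ and $\nu=1/K$.

The vector $\mathbf x$ is positive and is at most $\delta\sum_j\mathbf y_j\in bP$. Hence $\mathbf x\in bP$, and $R$ is distributed as $R(\mathbf x)$. Drawing one map $\pi$ means using the same random seed for all calls to the scheme in that round.

### 3.2 Analysis

Assume that the scheme is monotone. In Claims 1 and 2 we fix a round and condition on the directions at its start. Put $T_j=T\cap R_{\le j}$, with $T_0=\emptyset$, and define

$$\ell_{j,e}=\mathbf 1[e\notin\pi(R+e)]\cdot m_{R_{j,e}}(e).$$

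Neither $R+e$ nor $R_{j,e}$ depends on whether $e\in R_j$. Therefore both $g_{j,e}$ and $\ell_{j,e}$ are independent of that event.

**Claim 1** *For all $j$ and $e$,*

$$E[f(T_j)-f(T_{j-1})]=\delta\langle\mathbf y_j,E[\mathbf g_j]\rangle\qquad\text{and}\qquad E[\ell_{j,e}]\le\theta E[g_{j,e}].$$

*Proof* Add the elements of $T\cap R_j$ to $T_{j-1}$ in increasing order. Just before $e$ is added, the current set is $T\cap R_{j,e}$. Also, $\pi(R+e)=T$ for $e\in R_j$. Hence

$$f(T_j)-f(T_{j-1})=\sum_e\mathbf 1[e\in R_j]\,g_{j,e},$$

and independence gives the first statement.

For the second statement, let $\mu=E[m_{R_{j,e}}(e)]$. The probability over $\pi$ that $e\in\pi(R+e)$ is a nonincreasing function of the sampling indicators. Its mean is at least $c$, because $R+e$ has the law of $R$ conditioned on $e\in R$. By Lemma 1, $m_{R_{j,e}}(e)$ is also nonincreasing in these indicators. Lemma 2 gives

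$$E[g_{j,e}]\ge E\big[\mathbf 1[e\in\pi(R+e)]\,m_{R_{j,e}}(e)\big]\ge c\mu.$$

The middle term equals $\mu-E[\ell_{j,e}]$. Therefore $E[\ell_{j,e}]\le(1-c)\mu\le\theta E[g_{j,e}]$. □

The next claim is the main step. It compares the optimum directly with gains of the rounded set, so each marginal gain passes through the inequality defining $\gamma$ only once.

**Claim 2** *For $1\le s=t\le L$,*

$$\gamma f(O)\le E\Big[\gamma f(T_t)+\sum_{o\in O}g_{t,o}\Big]+\theta\,E\Big[f(T_s)+\sum_{o\in O}g_{s,o}\Big].\tag{6}$$

*If the scheme is strongly monotone, then (6) holds for all $1\le s\le t\le L$.*

*Proof* Let $U=T_t\cup R_{\le s}$. Adding the elements of $O$ to $U$ one at a time, and using monotonicity and Lemma 1, we obtain

$$\gamma f(O)\le\gamma f(U)+\sum_{o\in O}m_U(o).\tag{7}$$

We first bound $f(U)$. Start from $T_t$, visit the pairs $(j,e)$ with $j\le s$ in lexicographic order, and add $e$ whenever $e\in R_j$. At the pair $(j,e)$ the current set contains $R_{j,e}$.

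If $e\in R_j\cap T$, then $e\in T_t$ because $j\le s\le t$, so the gain is zero. If $e\in R_j\setminus T$, then $\gamma$ times the gain is at most $m_{R_{j,e}}(e)=\ell_{j,e}$, by Lemma 1. Thus

$$\gamma f(U)\le\gamma f(T_t)+\sum_{j\le s}\sum_e\mathbf 1[e\in R_j]\,\ell_{j,e}.$$

By independence and both parts of Claim 1,

$$\gamma E[f(U)]\le\gamma E[f(T_t)]+\theta E[f(T_s)].\tag{8}$$

We next bound $m_U(o)$ for $o\in O$. Observe that

$$\pi(R+o)\cap R_{t,o}\subseteq U.$$

If $s=t$, this holds because $U=R_{\le t}$. If the scheme is strongly monotone, it holds because $\pi(R+o)\cap R\subseteq\pi(R)=T$, so the left side lies in $T_t$.

Consequently, if $o\in\pi(R+o)$, then $m_U(o)\le g_{t,o}$. If $o\notin\pi(R+o)$, then $R_{s,o}\subseteq U$ gives $m_U(o)\le\ell_{s,o}$. By Claim 1,

$$E[m_U(o)]\le E[g_{t,o}]+\theta E[g_{s,o}].\tag{9}$$

Substituting (8) and (9) into the expectation of (7) proves the claim. □

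The scheme, and hence the law of $\mathbf g_j$, may depend on $\mathbf x$ in an arbitrary way. The standard regret argument for entropic updates allows this.

**Claim 3** *Fix $j$, and let a bar denote the average over the $K$ rounds. In every execution,*

$$(1-\eta)\,\overline{\langle\mathbf 1_O,\mathbf g_j\rangle}\le(1+\eta)\,\overline{\langle\mathbf y_j,\mathbf g_j\rangle}+\eta c\gamma f(O).$$

*Proof* Let $\mathbf v=(1-\eta)\mathbf 1_O+\frac\eta n\mathbf 1\in P'$, and consider one call to Algorithm 2. Since $\exp(a)-1\le(1+\eta)a$ for $0\le a\le\eta$,

$$D(\mathbf v\|\mathbf y)-D(\mathbf v\|\tilde{\mathbf y})=\frac\eta M\langle\mathbf v,\mathbf g\rangle-\sum_e(\tilde y_e-y_e)\ge\frac\eta M\big(\langle\mathbf v,\mathbf g\rangle-(1+\eta)\langle\mathbf y,\mathbf g\rangle\big).$$

The gradient of $\Psi$ at $\mathbf y^+$ has coordinates $\ln(y_e^+/\tilde y_e)$. Therefore

$$D(\mathbf v\|\mathbf y^+)-D(\mathbf v\|\tilde{\mathbf y})=\langle\nabla\Psi(\mathbf y^+),\mathbf y^+-\mathbf v\rangle-D(\mathbf y^+\|\tilde{\mathbf y})\le\frac1K.$$

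Initially $D(\mathbf v\|\frac1n\mathbf 1)\le r\ln n+1$. Summing over the rounds gives

$$\overline{\langle\mathbf v,\mathbf g_j\rangle}-(1+\eta)\overline{\langle\mathbf y_j,\mathbf g_j\rangle}\le\frac{M(r\ln n+2)}{\eta K}\le\eta c\gamma f(O).$$

The claim follows because $\mathbf v\ge(1-\eta)\mathbf 1_O$ and $\mathbf g_j\ge\mathbf 0$. □

**Claim 4** *Algorithm 1 has the approximation ratios stated in Theorem 1.*

*Proof* Expectations are now taken over the whole execution. Put

$$u_j=E\big[\overline{f(T_j)}\big],\qquad a_j=\frac{u_j-u_{j-1}}\delta\ge0,\qquad\alpha_j=E\big[\overline{\langle\mathbf 1_O,\mathbf g_j\rangle}\big].$$

Claims 1 and 3 give $(1-\eta)\alpha_j\le(1+\eta)a_j+\eta c\gamma f(O)$. For every pair $(s,t)$ covered by Claim 2,

$$\gamma f(O)\le\gamma u_t+\alpha_t+\theta(u_s+\alpha_s).$$

Multiply this by $1-\eta$ and use $(1+\theta)c=1$. We obtain

$$(\gamma u_t+a_t)+\theta(u_s+a_s)\ge\frac{1-2\eta}{1+\eta}\,\gamma f(O).$$

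Let $u$ be the piecewise linear function with $u(j\delta)=u_j$. For $\tau$ inside the $j$th interval, we have $u'(\tau)=a_j$ and $u_j\le u(\tau)+\delta u'(\tau)$. Since $\delta\le\eta$, inequality (4) holds with

$$V=\frac{1-2\eta}{(1+\eta)^2}f(O)\ge(1-\epsilon)f(O).$$

It holds for $\sigma=\tau$ if the scheme is monotone, and for $\sigma\le\tau$ if it is strongly monotone. The expected value of the output is at least $u_L=u(b)$, so Lemma 4 completes the proof. □

**Claim 5** *Algorithm 1 has the complexity stated in Theorem 1.*

*Proof* Computing $M$ takes $n$ queries. Each round makes at most $n+1$ calls to the scheme and $2nL+1$ value queries. The total number of queries is $O(nLK)=O(\frac{rn\log n}{c\gamma^2\epsilon^3})$.

On $P'$, the Hessian of $\Psi$ is diagonal with entries at most $n/\eta$. By Lemma 3, each call to Algorithm 2 needs $O(n^2K/\eta)$ linear optimizations over $P'$, equivalently over $P$. The remaining work is polynomial, counting evaluations of $\exp$ and $\ln$ as arithmetic operations. □

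This proves Theorem 1.

### 3.3 Matroid and packing constraints

*Proof of Corollary 1* Let $P$ be the intersection of the $p$ matroid polytopes with $\{\mathbf x\in[0,1]^N:W\mathbf x\le\mathbf 1\}$. It is solvable by the ellipsoid method. Take $b=1/(2p+4k)$.

Chekuri et al. (2014) give an efficient monotone scheme for each matroid with balance arbitrarily close to $(1-e^{-b})/b$. This number exceeds $1-b$, so we may take balance $1-b$.

For the packing system we use an alteration rule of the kind in Bansal et al. (2012). Keep $e\in R$ if $R\setminus\{e\}$ has load at most $1/2$ in every row where $e$ has a nonzero entry. This rule is monotone. By Markov's inequality, it rejects a sampled element with probability at most $2kb$.

The kept set is feasible. A row with one kept element has load at most $1$. If a row has two kept elements $e$ and $e'$, then the load of $R$ is at most the sum of the loads of $R\setminus\{e\}$ and $R\setminus\{e'\}$, which is at most $1$.

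Run all these schemes with independent seeds and intersect their outputs. The resulting scheme is monotone and has balance at least $1-(p+2k)b=1/2$. Apply Theorem 1(a), inequality (2), and $1-e^{-b}\ge b/(1+b)$. □

## 4 Hardness

We now prove Theorem 2. Choose a rational $c'=h/d\in(c,1)$ such that $\rho'=\rho(b,c',\gamma)<\rho+\epsilon$. Let $A$, $B$ and $\zeta$ be given by Lemma 5 for $(b,c',\gamma)$. Fix $\xi\in(0,1)$ small enough that

$$c'(1-\xi)^2\ge c,\qquad A\xi\le\rho',\qquad\frac{\rho'+\xi}{1-\xi}<\rho+\epsilon.\tag{10}$$

Put $\lambda=\lceil2/\xi\rceil$. All these quantities are constants. Let $q$ be a sufficiently large prime, and put $\Delta=\lfloor\xi q/(2\lambda)\rfloor$.

### 4.1 The constraint

The ground set has $d$ *classes* $N_1,\dots,N_d$. Each class has $q$ *groups*, each group has $q$ *cells*, and each cell is a copy of $\mathbb F_q^2$. Thus $n=dq^4$.

A *curve* in a cell is the graph of a polynomial of degree at most $\Delta$. The family $\mathcal C$ of curves has $q^{\Delta+1}$ members. Each curve has $q$ points, and two distinct curves share at most $\Delta$ points.

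A set is feasible if it has one of the following two types.

1. It meets at most $h$ classes and has at most $bq^2$ elements in each.
2. Its intersection with each group is contained in one curve of one cell.

This is an independence system. It has the solvable relaxation

$$P=\Big\{\mathbf x\in[0,1]^N:\sum_{e\in N_j}x_e\le q^2\text{ for all }j\Big\}.$$

**Claim 6** *The system has a polynomial-time strongly monotone $(b,c)$-balanced CR scheme.*

*Proof* Choose $h$ classes uniformly at random. Independently, choose a set $Z$ containing each element independently with probability $1-\xi$. On input $S$, keep $S\cap Z\cap N_j$ if class $j$ was chosen and this intersection has at most $bq^2$ elements. Discard everything else.

The output has type 1. An element kept from $S$ is also kept from every subset of $S$ containing it, so the scheme is strongly monotone.

Let $\mathbf x\in bP$ and $e\in N_j$. The number of elements other than $e$ in $R(\mathbf x)\cap Z\cap N_j$ has mean at most $(1-\xi)bq^2$ and variance at most $q^2$. By Chebyshev's inequality, for large $q$ it exceeds $bq^2-1$ with probability at most $\xi$. The balance is therefore at least $c'(1-\xi)^2\ge c$. □

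### 4.2 The function on one cell

The following construction, adapted from Balcan and Harvey (2018), gives small value to any chosen collection of curves. For a subset $S$ of a cell and families $J,\mathcal D\subseteq\mathcal C$, put

$$\beta(S,J)=\Big|S\cup\bigcup_{C\in J}C\Big|-(1-\xi)q|J|,\qquad\psi_{\mathcal D}(S)=\frac1q\min\Big\{q,\ \min_{J\subseteq\mathcal D,\ |J|\le\lambda}\beta(S,J)\Big\}.$$

**Claim 7** *The function $\psi_{\mathcal D}$ is normalized, monotone and submodular, and $\psi_{\mathcal D}(S)\le\min\{1,|S|/q\}$. Moreover:*

*(a) for a curve $C$, we have $\psi_{\mathcal D}(C)\le\xi$ if $C\in\mathcal D$, and $\psi_{\mathcal D}(C)=1$ otherwise;*

*(b) for each $S$, at most $\lambda$ curves $C$ satisfy $\psi_{\mathcal C\setminus\{C\}}(S)\ne\psi_{\mathcal C}(S)$.*

*Proof* A union of $i$ distinct curves has at least $iq-\Delta\binom i2$ points. For $|J|\le2\lambda$ we have $\Delta|J|\le\xi q$, and hence

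$$\beta(S,J)\ge\xi q|J|/2.\tag{11}$$

So $\psi_{\mathcal D}\ge0$. Taking $J=\emptyset$ gives the upper bound and normalization. Monotonicity is clear.

For submodularity, take sets $S$ and $S'$. If either has value $1$, the submodular inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain their minima. The function $\beta$ is a coverage function minus a modular function, so

$$\beta(S,J)+\beta(S',J')\ge\beta(S\cup S',J\cup J')+\beta(S\cap S',J\cap J').$$

The second term on the right is at least $q\psi_{\mathcal D}(S\cap S')$. The first is at least $q\psi_{\mathcal D}(S\cup S')$: this holds by definition if $|J\cup J'|\le\lambda$, and otherwise the term is at least $q$ by (11).

For (a), take $J=\{C\}$ if $C\in\mathcal D$. If $C\notin\mathcal D$, every admissible $J$ satisfies

$$\beta(C,J)\ge q+\xi q|J|-\Delta\binom{|J|+1}2\ge q.$$

For (b), fix a minimizing family $J$ for $\psi_{\mathcal C}(S)$. Deleting a curve outside $J$ does not change the minimum. □

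### 4.3 The objective function

Independently and uniformly, choose one *hidden cell* in every group and one curve $C_i$ in every cell $i$. For $S\subseteq N$, let $S^i$ be its part in cell $i$, and put

$$v_i(S)=\psi_{\mathcal C\setminus\{C_i\}}(S^i),\qquad\bar v_i(S)=\psi_{\mathcal C}(S^i).$$

On $[0,B/\gamma]$, define

$$\varphi_1(z)=\max\{A-z,\ B-\gamma z\},\qquad\varphi_2(z)=B-\gamma z.$$

Both functions have slopes in $[-1,-\gamma]$. Since $\gamma A\le B\le A$, both vanish at $B/\gamma$, and

$$\varphi_1(0)=A,\qquad\varphi_2(0)=B,\qquad\gamma\varphi_1\le\varphi_2\le\varphi_1.\tag{12}$$

Extend $\zeta$ beyond $b$ with constant slope $\zeta'(b)>0$ until it reaches $B/\gamma$, say at $\tau_1$. Keep it constant afterwards. The extension is concave and nondecreasing, and its right derivative satisfies

$$\zeta'(\tau)\ge\varphi_1(\zeta(\tau))\qquad\text{for all }\tau\ge0.\tag{13}$$

Let $\mathbf v$ be a vector with one coordinate in $[0,1]$ for each cell. For class $j$, define

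$$t_j=\frac1q\sum_{i\text{ in class }j}v_i,\qquad s_j=\frac1q\sum_{\text{hidden }i\text{ in class }j}v_i,\qquad X_j=\max\{0,s_j-\xi\},\qquad Y_j=t_j-X_j.$$

Then $X_j\in[0,1]$ and $Y_j=(t_j-s_j)+\min\{s_j,\xi\}$. Both are nondecreasing in $\mathbf v$. For $a\in\{1,2\}$, put

$$G_{j,a}(\mathbf v)=\varphi_a(0)-(1-X_j)\,\varphi_a(\zeta(Y_j)),$$

and let

$$G(\mathbf v)=\frac1d\min_{H\subseteq\{1,\dots,d\},\ |H|=h}\Big(\sum_{j\in H}G_{j,2}(\mathbf v)+\sum_{j\notin H}G_{j,1}(\mathbf v)\Big).$$

The objective is $f(S)=G(\mathbf v(S))$.

Define $\bar G$ by the same formulas with $X_j=0$ and $Y_j=t_j$, and let $\bar f(S)=\bar G(\bar{\mathbf v}(S))$. The function $\bar f$ does not depend on the random choices.

**Claim 8** *The function $f$ is normalized and monotone, and its generic submodularity ratio is at least $\gamma$.*

*Proof* Normalization is immediate. For a cell $i$ in class $j$, define

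$$w_i(\mathbf v)=\begin{cases}(1-X_j)\,\zeta'(Y_j),&i\text{ is not hidden},\\ \zeta'(Y_j),&i\text{ is hidden and }s_j<\xi,\\ \varphi_1(\zeta(Y_j)),&i\text{ is hidden and }s_j\ge\xi.\end{cases}$$

Each expression is nonnegative and nonincreasing in $\mathbf v$. By (13), the third is at most the second. Hence $w_i$ is nonincreasing in $\mathbf v$.

In the first two cases, increasing $v_i$ raises only $Y_j$, at rate $1/q$. In the third case it raises only $X_j$, at the same rate. By the bounds on the slopes and by (12), the right derivative of $G_{j,a}$ in $v_i$ lies in $[\gamma w_i/q,\ w_i/q]$ for both values of $a$.

For an element $e\notin S$ of cell $i$, set

$$\omega_S(e)=\frac1{dq}\int_0^{v_i(S+e)-v_i(S)}w_i\big(\mathbf v(S)+z\mathbf 1_{\{i\}}\big)\,dz.$$

For each fixed $H$, adding $e$ increases the corresponding expression in $G$, including the factor $1/d$, by an amount in $[\gamma\omega_S(e),\omega_S(e)]$. The same bounds then hold for the minimum:

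$$\gamma\omega_S(e)\le f_S(e)\le\omega_S(e).$$

In particular, $f$ is monotone.

As $S$ grows, the interval of integration can only shrink, because $v_i$ is submodular. The integrand can only decrease, because $\mathbf v(S)$ is nondecreasing. Thus for $S\subseteq T$ and $e\notin T$,

$$f_S(e)\ge\gamma\omega_S(e)\ge\gamma\omega_T(e)\ge\gamma f_T(e).\qquad\square$$

**Claim 9** *We have $f\le1$ everywhere, $\max_{S\in\mathcal I}f(S)\ge1-\xi$, and $\bar f(S)\le\rho'$ for all $S\in\mathcal I$.*

*Proof* Since $G_{j,a}\le\varphi_a(0)$, we have $f\le c'B+(1-c')A=1$.

Let $O$ be the union of the curves $C_i$ over the hidden cells. This set has type 2. By Claim 7(a), it has $s_j=1$ and $X_j=1-\xi$ for every $j$. Hence $G_{j,a}\ge(1-\xi)\varphi_a(0)$, and $f(O)\ge1-\xi$.

If $S$ has type 1, then $t_j\le|S\cap N_j|/q^2\le b$ at $\bar{\mathbf v}(S)$. Choose $H$ to contain all classes that $S$ meets. Classes outside $H$ contribute $0$, and a class in $H$ contributes $\gamma\zeta(t_j)$. By Lemma 5,

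$$\bar f(S)\le c'\gamma\zeta(b)=\rho'.$$

If $S$ has type 2, Claim 7(a) gives $t_j\le\xi$ at $\bar{\mathbf v}(S)$. Every class then contributes at most $\zeta(\xi)\le A\xi$. By (10), $\bar f(S)\le\rho'$. □

### 4.4 The query lower bound

**Claim 10** *For every fixed $S\subseteq N$, we have $\Pr[f(S)\ne\bar f(S)]\le\exp(-\Omega(q))$, uniformly in $S$.*

*Proof* By Claim 7(b) and a union bound over the cells, $\mathbf v(S)=\bar{\mathbf v}(S)$ except with probability at most $dq^2\lambda/q^{\Delta+1}$. It remains to compare $G$ and $\bar G$ at the fixed vector $\bar{\mathbf v}(S)$.

Consider a class $j$. If $t_j>\tau_1+1$, then both $Y_j$ and $t_j$ exceed $\tau_1$. The terms of this class therefore equal $\varphi_a(0)$ in both $G$ and $\bar G$.

Otherwise, $s_j$ is an average of $q$ independent variables in $[0,1]$, one for each group. Its mean is $t_j/q$, which is at most $\xi/2$ for large $q$. Hoeffding's inequality gives

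$$\Pr[s_j>\xi]\le\exp(-\xi^2q/2).$$

When $s_j\le\xi$, we have $X_j=0$, and the terms again agree.

A union bound over the classes completes the proof, since $\Delta=\Omega(q)$. □

*Proof of Theorem 2* Claims 6 and 8 show that the constraint and every realization of $f$ have the required properties.

Consider an algorithm that makes at most $Q$ queries, and count its output as one further query. Fix its random bits and run it on $\bar f$. The resulting queries do not depend on the hidden cells or curves. By Claim 10, $f$ agrees with $\bar f$ on all of them except with probability at most $(Q+1)\exp(-\Omega(q))$. When they agree, the run on $f$ is identical, and its output has value at most $\rho'$ by Claim 9.

There is therefore a constant $a>0$ such that, if $Q\le\exp(aq)$ and $q$ is large, the expected output value is at most $\rho'+\xi$. This expectation is over both $f$ and the random bits, and we have used $f\le1$. Some fixed realization of $f$ satisfies the same bound, while its optimum is at least $1-\xi$. By (10), the expected ratio on this function is less than $\rho+\epsilon$. Since $q=(n/d)^{1/4}$, the theorem follows. □
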